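# Near-Exact Cheeger Cuts for Small Clusters by Inverse Mean Curvature Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ₁-relaxation of the Cheeger cut problem is exact but has bad local minima, and on general graphs every constant approximation ratio is NP-hard to achieve. We show that the difficulty essentially disappears when the optimal cluster is small. For any connected weighted graph on $n$ vertices, a discrete inverse mean curvature flow produces $O(n\log n)$ vertex sets, on each of which the ℓ₁-problem is convex. If some Cheeger cut has $n^{o(1)}$ vertices on its smaller side, one of these convex problems yields a cut within a factor $1+o(1)$ of the optimum. For $n^\beta$ vertices with $\beta<1/2$ fixed, the factor is $1/(1-2\beta)+o(1)$. The algorithm is deterministic, runs in polynomial time and needs no spectral gap. It is exact if the inner expansion of the cluster is at least a constant fraction of its outer expansion and its size is at most a sufficiently small power of $n$. The approximation results rest on a covering theorem: every set of at most $s$ vertices splits, at the price of a factor $1+\varepsilon$ in boundary, into pieces that lie in precomputed sets of size $(3s)^{2+4/\varepsilon}$. For algorithms that explore the graph from a seed, an exponent of order $1/\varepsilon$ is necessary.

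## 1 Introduction

Many clustering methods look for a group of data points that is weakly attached to the rest. Let $V$ be a set of $n\ge2$ points with symmetric, nonnegative, rational weights $w_{i,j}$ that define a connected graph. For disjoint sets put $w(A,B)=\sum_{i\in A,j\in B}w_{i,j}$, and let $\mathrm{Cut}(S)=w(S,S^c)$. The Cheeger cut problem is

$$\text{Minimize}\quad \mathcal C(S)=\frac{\mathrm{Cut}(S)}{\min(|S|,|S^c|)}\qquad\text{over }\emptyset\ne S\subsetneq V. \tag{1}$$

We write $h$ for the minimum and call a minimizer with $|S|\le n/2$ a *Cheeger set*. The number $h$ is also the minimum over non-constant functions of

$$E(f)=\frac{T(f)}{\sum_i|f_i-\mathrm{med}(f)|},\qquad T(f)=\frac12\sum_{i,j}w_{i,j}|f_i-f_j|, \tag{2}$$

and several clustering algorithms descend this energy [25, 14, 6].

Bresson, Laurent, Uminsky and von Brecht [6] classified the local minima of $E$. They showed that a local minimum is at least as good as every cut nested with it, so a bad local minimum must cross all better cuts. Their aim was to understand when the relaxation actually solves (1). Their classification suggests a way to proceed: find any cut, however expensive, that is *nested with* a good one, and then descend inside it. We show that such cuts can be constructed in every graph that has a small Cheeger set.

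Let $\kappa$ be the weight of a minimum cut. Let $S$ be a Cheeger set, and put $s=|S|$ and $k=\mathrm{Cut}(S)/\kappa$. Then $1\le k\le s$, and in an unweighted graph $k$ is at most the number of cut edges. Our main result, Theorem 3, gives a deterministic polynomial-time algorithm whose output $\tilde S$ satisfies

$$\mathcal C(\tilde S)\le\left(1+\frac{4\log(2k)}{\log\big(n/(16ks)\big)}\right)h\qquad\text{whenever }16ks<n. \tag{3}$$

The ratio tends to one if $s=n^{o(1)}$, and more generally if $\log(2k)=o(\log(n/s))$. Degrees, weights and the value of $h$ are unrestricted. The regime is a natural one, since the best clusters observed in large social and information networks are often very small [20]. The bound says nothing about balanced Cheeger cuts, nor about descent from an arbitrary initial function.

For general graphs the best known ratio is $O(\sqrt{\log n})$ [4], and a recent preprint shows that every constant ratio is NP-hard [22]. If the optimal cut has $k$ edges, Anand, Lee, Li and Saranurak [1] obtain the ratio $O(\log k)$, and the fixed-parameter algorithm of [8] is exact in polynomial time for $k=O(\log n/\log\log n)$. Small-set expansion can be approximated within $O(\sqrt{\log n\log(n/s)})$ with a constant loss in size [5]. With a polynomial loss in size, random walks turn conductance $\phi$ into $O(\sqrt\phi)$ [3, 17, 24]. The flow-based methods of [2, 23, 26, 11] improve on this square root when given a well-overlapping seed set or a cluster with additional structure. We know of no earlier ratio tending to one for all $s=n^{o(1)}$.

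Several ingredients of our method are borrowed. Optimizing over the subsets of a given set is the improvement step of [12, 18]. Routing growing amounts of mass into bounded sinks appears in [26]. The evolution below is modeled on the weak inverse mean curvature flow of Huisken and Ilmanen [15], although we use none of their theorems. The way we peel off pieces follows the region growing of Leighton and Rao [19]. In region growing a new boundary is charged to the volume of a piece. Here it is charged to a small fraction of the piece's own boundary.

Section 2 establishes the properties of the flow. Section 3 derives the covering theorem and a guarantee from a single seed. Section 4 proves (3) and gives a condition for exactness. Section 5 shows that the exponent in the local guarantee has the right order, and Section 6 treats multi-class and hierarchical clustering.

We now describe the algorithm. For nonempty $A$ write $\phi(A)=\mathrm{Cut}(A)/|A|$. Given $\theta>0$, put

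$$Q(A)=\mathrm{Cut}(A)+\theta|A|.$$

This function is submodular, and for disjoint sets it satisfies

$$Q(A)+Q(B)=Q(A\cup B)+2w(A,B). \tag{4}$$

**Definition 1 (Admissible Loads, Tight Sets).** *A load $m:V\to[0,\infty)$ is **admissible** if $m(A):=\sum_{z\in A}m(z)\le Q(A)$ for all $A\subseteq V$. A set is **tight** if equality holds.*

If $A$ and $B$ are tight for an admissible load, then

$$m(A\cup B)+m(A\cap B)=Q(A)+Q(B)\ge Q(A\cup B)+Q(A\cap B),$$

so $A\cup B$ is tight. There is therefore a largest tight set, which we denote by $U(m)$.

**Definition 2 (Flow, Regions).** *Given a seed $x\in V$, let $\mu_x=\min\{Q(A):x\in A\}$. The **flow** starts from the load $m_0$ that equals $\mu_x$ at $x$ and zero elsewhere. With $U_t=U(m_t)$, it evolves by*

$$\frac{d}{dt}m_t(z)=\begin{cases}m_t(z)+w(U_t,\{z\})&\text{if }z\notin U_t,\\0&\text{if }z\in U_t.\end{cases} \tag{5}$$

*The **region** $R(x,\theta,N)$ is the union of the sets $U_t$ over all $t\ge0$ with $m_t(V)\le\theta N$.*

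As in [15], the sets $U_t$ are outward minimizing, since $A\supseteq U_t$ implies $Q(A)\ge m_t(A)\ge Q(U_t)$. They also advance by jumps.

**Table 1: The algorithm $\mathcal A$.**

| Step | Action |
|---|---|
| 1 | Compute a minimum cut and its weight $\kappa$. |
| 2 | For all $x\in V$ and $\theta=2^{-j}\kappa$ with integer $0\le j\le\log_2n$, compute $R(x,\theta,n/2)$. |
| 3 | In each nonempty region, find a nonempty subset that minimizes $\phi$. |
| 4 | Among the cuts from steps 1 and 3, return a cut $\tilde S$ with the least value of $\mathcal C$. |

Appendix A shows that step 2 takes polynomial time. Step 3 is covered by the following standard fact.

**Lemma 1 (Convexity on a Region).** *Let $0<|R|\le n/2$. On the simplex of nonnegative functions supported in $R$ with $\sum_if_i=1$, the energy $E$ equals the convex function $T$. Its minimum is $\min_{\emptyset\ne A\subseteq R}\mathcal C(A)$, and some level set of any minimizer attains this value.*

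*Proof.* Such functions have zero as a median, so $E=T$. Moreover
$$T(f)=\int_0^\infty\mathrm{Cut}(\{f>a\})\,da,\qquad 1=\int_0^\infty|\{f>a\}|\,da,$$
so some level set $A$ has $\mathcal C(A)=\phi(A)\le T(f)$. Conversely, $T(\chi_A/|A|)=\phi(A)$. □

## 2 Properties of the Flow

The analysis compares two rates. The total load grows at exponential rate at most one, which keeps the regions small. The load inside a cluster grows at a definite exponential rate until the flow isolates a good piece of the cluster.

### 2.1 Monotonicity and Growth

**Lemma 2 (Monotonicity).** *Equation (5) defines a continuous, piecewise smooth family of admissible loads for all $t\ge0$. The sets $U_t$ contain $x$, increase with $t$ and change at most $n-1$ times.*

*Proof.* By the choice of $\mu_x$, the load $m_0$ is admissible and some tight set contains $x$. Suppose the flow has reached time $t_0$, with load $m$ and $U=U(m)$. If $U=V$, it remains constant.

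Otherwise let $r(z)=m(z)+w(U,\{z\})$ outside $U$ and $r=0$ on $U$. Connectivity gives $r\ne0$. A set with $r(A)>0$ is not contained in $U$, so it is not tight. Hence

$$a^*=\min_{r(A)>0}\frac{Q(A)-m(A)}{r(A)}>0. \tag{6}$$

For $0\le a<a^*$ the load $m+ar$ is admissible and has the same tight sets as $m$. Thus $m_t=m+(e^{t-t_0}-1)r$ solves (5) until $e^{t-t_0}-1=a^*$. At that time the load is still admissible, $U$ is still tight, and a minimizer of (6) becomes tight. The largest tight set therefore grows strictly, and we repeat the construction. □

**Lemma 3 (Growth).** *We have $m_t(V)\le\mu_xe^t$ and $|R(x,\theta,N)|\le N$. If*

$$\tau:=\log(\theta N/\mu_x) \tag{7}$$

*is nonnegative, then $U_\tau\subseteq R(x,\theta,N)$.*

*Proof.* Tightness gives $\mathrm{Cut}(U_t)+\theta|U_t|=m_t(U_t)$. Summing (5) over $V$ yields

$$\frac d{dt}m_t(V)=m_t(U_t^c)+\mathrm{Cut}(U_t)\le m_t(V).$$

This proves the first and last claims. The second follows from $\theta|U_t|\le m_t(V)$ and the nestedness of the sets $U_t$. □

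### 2.2 Splitting Properties

Fix any set $S$ containing the seed $x$, and write

$$A_t=S\cap U_t,\qquad B_t=S\setminus U_t,\qquad M(t)=m_t(S).$$

By admissibility, $\mu_x=M(0)\le M(t)\le Q(S)$. Summing (5) over $S$ gives, away from the finitely many jump times,

$$M'(t)=m_t(B_t)+w(U_t,B_t)\ge m_t(B_t)+w(A_t,B_t). \tag{8}$$

In the next two lemmas, $q>0$ denotes a number with $q\le Q(A)$ for every nonempty $A$. We may always take $q=\theta$. If $\theta n\ge\kappa$, we may take $q=\kappa$.

**Lemma 4 (Splitting off One Piece).** *Suppose that $0<\rho<1/2$, that $q<\theta N$, and that*

$$Q(S)\le q^{1-\rho}(\theta N)^\rho. \tag{9}$$

*Then for each $x\in S$ there is a set $A$ with $x\in A\subseteq S\cap R(x,\theta,N)$ and*

$$(1-2\rho)\,Q(A)\le Q(S)-Q(S\setminus A). \tag{10}$$

*Proof.* Since $\mu_x\le Q(S)<\theta N$, the time $\tau$ in (7) is positive. Suppose that $w(A_t,B_t)>\rho Q(A_t)$ for all $t\in[0,\tau]$. Admissibility gives $Q(A_t)\ge m_t(A_t)$, so (8) implies

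$$M'(t)>m_t(B_t)+\rho\, m_t(A_t)\ge\rho M(t).$$

Consequently

$$Q(S)\ge M(\tau)>\mu_xe^{\rho\tau}=\mu_x^{1-\rho}(\theta N)^\rho\ge q^{1-\rho}(\theta N)^\rho,$$

which contradicts (9).

Hence some $A=A_t$ with $t\le\tau$ satisfies $w(A,S\setminus A)\le\rho Q(A)$. By Lemmas 2 and 3, it contains $x$ and lies in the region. Identity (4) then gives $Q(A)+Q(S\setminus A)\le Q(S)+2\rho Q(A)$, which is (10). □

**Lemma 5 (Decomposition).** *Under the hypotheses of Lemma 4, the set $S$ has a partition into sets $S_1,\dots,S_p$, each contained in some region $R(x,\theta,N)$, such that*

$$\sum_i\mathrm{Cut}(S_i)\le\frac{\mathrm{Cut}(S)+2\rho\theta|S|}{1-2\rho}. \tag{11}$$

*Proof.* Let $S_1$ be a piece given by Lemma 4. By (10) we have $Q(S\setminus S_1)\le Q(S)$, so the remainder also satisfies (9). Apply Lemma 4 to the remainder, in the same graph and with the same regions, and continue until nothing is left. The inequalities (10) telescope to $(1-2\rho)\sum_iQ(S_i)\le Q(S)$. Since $\sum_i|S_i|=|S|$, this is (11). □

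## 3 Local Approximation from a Single Seed

The regions do not depend on the set $S$, so one family of regions serves all small sets at once.

**Theorem 1 (Covering Theorem).** *Let $s\ge1$ and $\varepsilon>0$, and let $N\ge(3s)^{2+4/\varepsilon}$ be an integer. One can compute in polynomial time a family $\mathcal R$ of sets of size at most $N$ with the following property. Every nonempty $S$ with $|S|\le s$ has a partition into sets $S_i$, each contained in a member of $\mathcal R$, with*

$$\sum_i\mathrm{Cut}(S_i)\le(1+\varepsilon)\,\mathrm{Cut}(S).$$

*Proof.* If $N\ge n$, take $\mathcal R=\{V\}$. Otherwise let $W$ be the total edge weight. Let $\mathcal R$ consist of the regions $R(x,\theta,N)$, where $x\in V$ and $\theta$ is a power of two in $(\kappa/(2n),W]$. Their number is polynomial in the input length.

Given $S$, we have $\kappa/n\le\phi(S)\le W$, so one of these values satisfies $\phi(S)/2<\theta\le\phi(S)$. Take $q=\theta$ and $\rho=\varepsilon/(4+2\varepsilon)$. Then $Q(S)\le3\theta s\le\theta N^\rho$, which is (9). Since $\theta|S|\le\mathrm{Cut}(S)$, the bound (11) gives the factor $(1+2\rho)/(1-2\rho)=1+\varepsilon$. □

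Call a nonempty set $S$ *inner optimal* if $\phi(A)\ge\phi(S)$ for all nonempty $A\subseteq S$. Every Cheeger set is inner optimal. By the classification in [6], so is the smaller side of every binary local minimum of $E$. For such sets every seed works.

**Theorem 2 (Local Approximation).** *Let $S$ be inner optimal, let $\phi(S)/2<\theta\le\phi(S)$, and let $N\ge(3|S|)^{2+4/\varepsilon}$. For every $x\in S$, the region $R(x,\theta,N)$ contains a set $A$ with*

$$\phi(A)\le(1+\varepsilon)\phi(S).$$

*Given $x$ and rational $\theta$ and $N$, such a set can be found by reading the neighbor lists of $O(N^3)$ vertices.*

*Proof.* Apply Lemma 4 with $q$ and $\rho$ as in the previous proof. Inner optimality gives $Q(S\setminus A)\ge(\phi(S)+\theta)|S\setminus A|$. The right side of (10) is therefore at most $(\phi(S)+\theta)|A|$, and

$$\phi(A)\le\frac{\phi(S)+2\rho\theta}{1-2\rho}\le(1+\varepsilon)\phi(S).$$

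Appendix A bounds the number of lists read while computing the region. Minimizing $\phi$ over its subsets requires only the lists of its own vertices. □

## 4 Global Approximation for $\mathcal A$

We now take $N=n/2$ and use the sharper choice $q=\kappa$. The output of $\mathcal A$ competes with every small set, whether or not that set is optimal.

**Theorem 3 (Approximation of the Cheeger Cut).** *The algorithm $\mathcal A$ is deterministic and runs in polynomial time. Let $\emptyset\ne S\subsetneq V$, and put $s=|S|$ and $k=\min\{s,\mathrm{Cut}(S)/\kappa\}$. For every $\eta\in(0,1]$ with $16ks<\eta n$, the output satisfies*

$$\mathcal C(\tilde S)\le\left(1+\frac{2(1+\eta)\log(2k)}{\log\big(\eta n/(16ks)\big)}\right)\mathcal C(S). \tag{12}$$

*Proof.* Step 2 is polynomial by Appendix A, and step 3 is a linear program by Lemma 1.

As $k\ge1$, the hypothesis gives $s<n/2$, so $\mathcal C(S)=\phi(S)$. If $\phi(S)>\kappa$, the minimum cut from step 1 is already better than $S$. We may thus assume that $\phi(S)\le\kappa$, so that $\mathrm{Cut}(S)=\kappa k$.

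Choose $\theta=2^{-j}\kappa$ with $j\ge0$ and $\eta\phi(S)/2<\theta\le\eta\phi(S)$. With $N=n/2$ we have

$$\frac{\theta N}{\kappa}>\Lambda:=\frac{\eta kn}{4s}>4k^2.$$

In particular $\theta>8\kappa/n$. The algorithm therefore uses this value of $\theta$, and the choice $q=\kappa$ is valid. Put $\rho=\log(2k)/\log\Lambda$, which lies in $(0,1/2)$. Then

$$Q(S)\le2\kappa k=\kappa\Lambda^\rho\le\kappa^{1-\rho}(\theta N)^\rho,$$

so Lemma 5 applies. Since the sizes of the pieces sum to $s$, some piece satisfies

$$\phi(S_i)\le\frac{1+2\rho\eta}{1-2\rho}\,\phi(S)=\left(1+\frac{2(1+\eta)\log(2k)}{\log\Lambda-2\log(2k)}\right)\phi(S).$$

This piece lies in a region examined in step 3. As $\Lambda/(2k)^2=\eta n/(16ks)$, we obtain (12). □

Taking $S$ to be a Cheeger set and $\eta=1$ gives (3).

**Corollary 1.** *Suppose some Cheeger set has $s$ vertices.*

1. *If $n\ge4(2s)^{2+4/\varepsilon}$, then $\mathcal C(\tilde S)\le(1+\varepsilon)h$.*
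2. *If $s\le n^\beta$ for a fixed $\beta<1/2$, then $\mathcal C(\tilde S)\le\big(\frac1{1-2\beta}+o(1)\big)h$ as $n\to\infty$.*

*Proof.* Use $k\le s$ in (12), with $\eta=1$ for the first statement and $\eta=1/\log n$ for the second. □

The algorithm does not need to know $s$ or $\varepsilon$, and its running time does not depend on them.

The loss in (12) arises because a region may contain only a piece of the Cheeger set. If the set has no weakly attached pieces, a region contains all of it. The constant $\gamma$ below may be smaller than one, so the inner expansion need not exceed the outer expansion.

**Theorem 4 (Exact Solution).** *Let $S$ be a Cheeger set, with $s=|S|$ and $k=\mathrm{Cut}(S)/\kappa$. Suppose that for some $\gamma>0$,*

$$w(A,S\setminus A)\ge\gamma h\min(|A|,|S\setminus A|)\qquad\text{for all }A\subseteq S.$$

*If $n\ge4s(4k)^{4+4/\gamma}$, and in particular if $n\ge(4s)^{5+4/\gamma}$, then $\mathcal C(\tilde S)=h$.*

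*Proof.* Since $2\kappa/n\le h\le\kappa$, the algorithm uses some $\theta\in(h/2,h]$. For this value, $Q(A)\ge\kappa$ for all nonempty $A$, and $Q(S)\le2\kappa k$. Fix $x\in S$ and $N=n/2$. It suffices to show that $S\subseteq R(x,\theta,N)$.

Put $\sigma=\gamma/(2+2\gamma)$. Split $S$ into $A$ and $B$ with $|A|\le|B|$. From (4) and $\mathrm{Cut}(B)\ge h|B|$ we get

$$Q(A)\le2h|A|+2w(A,B)\le w(A,B)/\sigma.$$

Thus every splitting of $S$ satisfies

$$w(A,B)\ge\sigma\min(Q(A),Q(B)). \tag{13}$$

The hypothesis on $n$ gives $\theta N/\kappa>kn/(4s)\ge(4k)^{2/\sigma}$. Hence

$$\sigma\log(\theta N/\kappa)>2\log(4k)>1+2\log(Q(S)/\kappa).$$

As $\kappa\le\mu_x\le Q(S)$ and $\sigma<1$, the time $\tau$ in (7) satisfies

$$\sigma\tau-1>\log\frac{Q(S)}{\mu_x}+\log\frac{Q(S)}{\kappa}\ge0. \tag{14}$$

Suppose that $B_\tau\ne\emptyset$, in the notation of Section 2.2. Then $A_t$ and $B_t$ are nonempty on $[0,\tau]$, and (8) and (13) give $M'\ge\sigma\kappa$.

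Let $Y(t)=M(\tau)-M(t)$. All load added to $S$ after time $t$ goes to $B_t$, so $Y(t)\le m_\tau(B_t)\le Q(B_t)$. By (13), one of two cases holds at each time:

- $w(A_t,B_t)\ge\sigma Q(A_t)$, and then $M'\ge\sigma M$ as in Lemma 4;
- $w(A_t,B_t)\ge\sigma Q(B_t)$, and then $M'\ge\sigma Y$.

In both cases $(\log(M/Y))'=M'/M+M'/Y\ge\sigma$. Integrate over $[0,t_1]$, where $t_1=\tau-1/\sigma$. We have $M(0)=\mu_x$ and $Y(t_1)\ge\kappa$, while $M(t_1)$ and $Y(0)$ are at most $Q(S)$. Therefore

$$\sigma\tau-1\le\log\frac{Q(S)}{\mu_x}+\log\frac{Q(S)}{\kappa},$$

which contradicts (14). Thus $S\subseteq U_\tau$, and Lemma 3 completes the proof. □

## 5 Sharpness of the Exponent

For $\varepsilon\le1$, Theorem 2 reads $(3s)^{O(1/\varepsilon)}$ neighbor lists. We show that no local method improves the order of this exponent.

An *exploring algorithm* initially knows only the seed. A query at a known vertex returns its neighbors, and those not seen before receive the next unused names in uniformly random order. The algorithm may be randomized, and it outputs a nonempty set of known vertices. The procedure of Theorem 2 has this form. The lower bound concerns this model only, and does not assert that (3) is optimal for algorithms that read the whole graph.

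**Theorem 5.** *Let $\ell\ge2$ be an integer and $\varepsilon=2/(3\ell-3)$. There are unweighted graphs of maximum degree three, with inner optimal sets $S$ of size $s\to\infty$, for which the following holds. From any seed in $S$, an exploring algorithm with at most $s^{1/(4\varepsilon)}$ queries finds a set $A$ with $\phi(A)\le(1+\varepsilon)\phi(S)$ with probability $o(1)$.*

*Proof.* For every $g\ge3$ there is a connected cubic graph with girth at least $g$ and at most $2^{g+1}$ vertices [10]. Take such a graph $H$ with $g=2j+2$. Replace each edge by a path of length $\ell$, and call the resulting vertex set $S$. Then $s\le12\ell\,4^j$.

Join each subdividing vertex to the root of its own complete binary tree. Make these trees deeper than both $j\ell$ and the number $p$ of allowed queries. Every vertex the algorithm can discover then has degree three. Counting the subdividing vertices gives

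$$\phi(S)=\frac{3\ell-3}{3\ell-1}=\frac1{1+\varepsilon}.$$

We check that $S$ is inner optimal. A subset $A$ spanning $e(A)$ edges has $\phi(A)=3-2e(A)/|A|$. The largest density $e(A)/|A|$ exceeds one, so a densest subset has no vertex of inner degree at most one. It is therefore the subdivision of a subgraph of $H$, say with $v'$ vertices and $e'$ edges. Its density $\ell e'/(v'+(\ell-1)e')$ increases with $e'/v'\le3/2$, so $S$ itself is densest.

Let $Z$ be the set of vertices of $S$ at distance $j\ell$ from the seed. The ball of that radius in $S$, together with its attached trees, induces a tree. If the algorithm discovers no vertex of $Z$, its output $A$ therefore induces a forest. Then $\mathrm{Cut}(A)\ge|A|+2$, and the algorithm fails.

Fix the algorithm's own randomness. Until it discovers a vertex of $Z$, it receives the same answers as on the infinite cubic tree. In that run it names a fixed collection of at most $3p$ nodes at depth $j\ell$. Under the random naming of neighbors, each corresponds to a uniformly random non-backtracking path of length $j\ell$ from the seed.

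A path ending in $Z$ stays in $S$ and has at least $j\ell-1-j$ subdividing vertices in its interior. At each of these, a random path remains in $S$ with probability $1/2$. The probability of discovering $Z$ is thus at most $6p\,2^{-j(\ell-1)}$. Since

$$p\le s^{3(\ell-1)/8}=O_\ell\big(2^{3j(\ell-1)/4}\big),$$

this probability tends to zero as $j\to\infty$. □

## 6 Multi-Class and Hierarchical Clustering

Theorem 1 covers all clusters simultaneously, so it also gives a convex total variation relaxation for many classes. Let $\mathrm{OPT}_s$ be the least total weight of edges cut by a partition of $V$ into parts of size at most $s$. A factor $2+\varepsilon$ is known in time exponential in $s$ [13]. We obtain polynomial time by allowing larger parts.

**Theorem 6.** *Let $N\ge(3s)^{2+4/\varepsilon}$ be an integer. In expected polynomial time one can find a partition into parts of size at most $N$ whose expected cut weight is at most $2(1+\varepsilon)\mathrm{OPT}_s$.*

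*Proof.* With $\mathcal R$ from Theorem 1, solve the linear program

$$\text{Minimize}\quad\sum_{R\in\mathcal R}T(f_R)\qquad\text{subject to}\quad f_R\ge0,\quad\mathrm{supp}\,f_R\subseteq R,\quad\sum_Rf_R=\mathbf 1.$$

Split each part of an optimal partition by Theorem 1, and assign each piece to a region containing it. This gives a feasible point of value at most $2(1+\varepsilon)\mathrm{OPT}_s$.

We round as in [16]. Repeatedly draw $R\in\mathcal R$ and $a\in(0,1]$ uniformly, and give the label $R$ to all unlabeled vertices $i$ with $f_R(i)\ge a$. Each round labels a given unlabeled vertex with probability $1/|\mathcal R|$. The first round that labels $i$ or $j$ labels only one of them with probability

$$\frac{\sum_R|f_R(i)-f_R(j)|}{\sum_R\max(f_R(i),f_R(j))}\le\sum_R|f_R(i)-f_R(j)|.$$

The expected cut weight is therefore at most the value of the program. Each label class lies in a region, so it has size at most $N$. □

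The loss in size costs only a constant factor when size enters the objective through its logarithm. For a hierarchy of clusters, let $n_{i,j}$ be the size of the smallest cluster containing $i$ and $j$. The logarithmic form of Dasgupta's cost [9] is $\sum_{i<j}w_{i,j}\log_2n_{i,j}$.

The related minimum logarithmic arrangement problem [7, 21] seeks an ordering $\pi$ that minimizes $\sum_{i<j}w_{i,j}\log_2(1+|\pi_i-\pi_j|)$. Up to a constant factor this is the normalization of [21], which obtains a ratio logarithmic in the treewidth.

**Corollary 2.** *Both objectives admit randomized polynomial-time algorithms whose expected approximation ratio is an absolute constant.*

*Proof.* Let $c^*$ be the optimal hierarchical cost and $W\le c^*$ the total edge weight. Put $s_r=2^{2^r}$ for $r\ge0$. In an optimal hierarchy, the maximal clusters of size at most $s_r$ cut exactly the edges with $\log_2n_{i,j}>2^r$. Hence $\sum_r2^r\mathrm{OPT}_{s_r}\le2c^*$.

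Let $\Pi_r$ be the partition from Theorem 6 with $s=s_r$, $\varepsilon=1$ and $N=(3s_r)^6$, taking $\Pi_r=\{V\}$ once $s_r\ge n$. Its parts have size at most $2^{16\cdot2^r}$. The common refinements of $\Pi_r,\Pi_{r+1},\dots$, for $r\ge0$, form a hierarchy together with the singletons.

An edge cut by no $\Pi_r$ has $\log_2n_{i,j}\le16$. If $\Pi_r$ is the last partition to cut it, then $\log_2n_{i,j}\le32\cdot2^r$. The expected cost is thus at most

$$16W+128\sum_r2^r\mathrm{OPT}_{s_r}\le272\,c^*.$$

For arrangements, order the vertices so that every cluster is an interval. Then $1+|\pi_i-\pi_j|\le n_{i,j}$. Conversely, turn an optimal ordering into a hierarchy using randomly shifted dyadic intervals. A pair at distance $d$ is separated at length $2^r$ with probability $\min(1,d/2^r)$, and $\log_2n_{i,j}$ is at most the number of lengths at which it is separated. The expectation of this number is at most $\log_2d+3\le4\log_2(1+d)$. Hence $c^*$ is at most four times the optimal arrangement cost. □

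## A Computation of the Regions

**Lemma 6.** *For rational $\theta>0$ and $N\ge1$, the region $R(x,\theta,N)$ can be computed exactly in polynomial time, reading the neighbor lists of $O(N^3)$ vertices.*

*Proof. One minimization.* Let $y\ge0$ be supported on known vertices, with $y(V)\le\theta N$. Join a source to each vertex $z$ with capacity $y(z)$, and join each vertex to a sink with capacity $\theta$. The cut with source side $A$ has capacity $y(V)+Q(A)-y(A)$. A maximum flow therefore yields the largest minimizer of $Q-y$, namely the set of vertices that cannot reach the sink in the residual graph.

Use shortest augmenting paths, and end each search at the first vertex whose sink edge is unsaturated. The flow on a sink edge never decreases, so at most $N$ sink edges become saturated. Only the lists of the corresponding vertices are needed, both for the flow and for the largest minimizer.

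*One stage.* Each stage of Lemma 2 moves an admissible load $m$ in a direction $r\ge0$. The initialization has the same form, with $m=0$ and $r=\chi_{\{x\}}$. Define $a_0$ by $m(V)+a_0r(V)=\theta N$.

Given $a_i$, find the largest minimizer $X_i$ of $Q-m-a_ir$. If the minimum is negative, then $r(X_i)>0$, and we set

$$a_{i+1}=\frac{Q(X_i)-m(X_i)}{r(X_i)}\in[a^*,a_i).$$

If the minimum is zero, then $a_i=\min(a_0,a^*)$ and $X_i=U(m+a_ir)$.

By submodularity, the largest minimizers decrease as $a$ decreases. They decrease strictly while the minimum stays negative, because $X_i$ has value zero at $a_{i+1}$. Since $|X_0|\le N$, a stage needs $O(N)$ minimizations. We stop when the total load reaches $\theta N$ or the tight set is $V$. Every stage but the last enlarges the tight set, so there are $O(N)$ stages. Each of these three counts is also $O(n)$.

*Size of the numbers.* Let $0=t_0<t_1<\cdots$ be the initial time and the jump times. Let $D_j$ be the set of vertices that become tight at $t_j$, and put $u_j=e^{-t_j}$. For $j\ge1$ and $z\notin U_{t_{j-1}}$, integrating (5) gives

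$$m_{t_j}(z)=\sum_{i<j}w(D_i,\{z\})\left(\frac{u_i}{u_j}-1\right).$$

Tightness gives $m_{t_j}(D_j)=Q(U_{t_j})-Q(U_{t_{j-1}})$. Combining the two identities yields

$$u_0=1,\qquad\big(w(D_j,U_{t_j}^c)+\theta|D_j|\big)\,u_j=\sum_{i<j}w(D_i,D_j)\,u_i.$$

This is a nonsingular triangular system with rational coefficients of polynomial length. The numbers $u_j$ therefore have polynomial length, and so do all the loads and trial values above. □
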